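# Louder than Tropp, Quieter than Parseval: The Limit of Knowledge Enhancement on Sparse Random Band Plans

Claude

*Autonomous unpublished manuscript*

***Abstract*—A *random demodulator* (RD) acquires $S$ tones from a band of width $W$ at a rate $R\ll W$ by mixing the input with a bipolar modulating waveform (MW). Harms, Bajwa and Calderbank introduced the *constrained random demodulator* (CRD), whose MW obeys a $(d,k)$ run-length constraint, and found in simulations that tailoring the MW to prior knowledge helps. We determine how much it can help, measured by worst-case signal-to-noise gain, when the tones are known to lie in $m$ narrow, randomly placed channels. Our asymptotic regime includes $S\le W^{0.9}$, $R\approx S\log^6W$ and $m\approx(W/R)^a$ for any $0<a<1$. For fixed $d<k$, the best gain over all $(d,k)$ waveforms is then $(\kappa+o(1))W/(2mR)$ with high probability, where $\kappa$ is given by a Gaussian variational formula. Without a run-length constraint, $\kappa=2/\pi$. For $k=\infty$, its infimum over channel distributions is $2/(\pi(2\lceil d/2\rceil+1)^2)$. For uniformly distributed channels and $k\ge2d$, it is asymptotic to $4\ln d/d^2$ as $d\to\infty$. The converse rests on a central limit theorem for random frequencies that holds simultaneously for all well-spread coefficient vectors.**

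## I. Introduction

An analog-to-digital converter that runs below the Nyquist rate pays for its low speed with noise. The RD of Tropp et al. [1] folds the whole band down to baseband with equal weight, so it gives as much attention to empty spectrum as to occupied spectrum. Often, however, the designer knows which channels can be occupied.

Harms, Bajwa and Calderbank [2], [3] replaced the independent signs of the RD by a *run-length limited* (RLL) sequence, which switches more slowly. Their restricted isometry theorem asks for a nearly flat power spectrum and certifies a gain below two. They also proposed a *knowledge-enhanced* CRD, in which the spectrum of the MW follows the distribution of the tones. They supported it with simulations and left open the problem of predicting what a tailored CRD can achieve.

The difficulty is that the MW has three jobs. It must obey the switching constraint, collect energy from the likely tones, and keep all sparse combinations of those tones distinguishable.

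### A. Our Contributions

Our first contribution is the exact first-order optimum for sparse random band plans with narrow channels, in the regime (2) below (Theorem 1). The converse applies to every RLL sequence, including nonstationary sequences designed for the particular plan. The matching construction quantizes Gaussian noise to the nearest RLL word, block by block. Its gain tends to infinity at a sampling rate as low as $S\log^6W$, so the guarantee of [2] can be improved by an unbounded factor on such plans.

Our second contribution is to evaluate the optimum in three cases (Theorem 2). Relative to the ceiling set by Parseval's identity, bipolarity alone costs 1.96 dB. The $(1,20)$ constraint simulated in [2] costs up to 11.5 dB, and that figure is sharp. For a fixed channel distribution and $k\ge2d$, a large $d$ costs a factor of order $d^2/\ln d$, with an explicit constant.

Several earlier works are close to ours. Spectral shaping of bipolar sequences is studied in [4]–[6]. These works give design methods; to our knowledge, none determines the optimum over all RLL sequences under a sparse identifiability requirement. That hard-limited Gaussian noise retains a fraction $2/\pi$ of its spectrum is classical [7], and underlies Nesterov's rounding [8]. Our analysis of the quantizer uses the linearization idea of Bussgang [9].

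Our converse is an analogue of the $2/\pi$ theorem of Khot et al. [10], which concerns independent variables. Random Fourier characters are not independent, and they satisfy many additive relations once their number exceeds the square root of the period. Central limit theorems for trigonometric sums with random frequencies are known for fixed coefficients [11]. Here the coefficients are chosen after the frequencies, so we need a uniform version (Lemma 3).

## II. The Constrained Random Demodulator Architecture

We use the discrete model of [1], [2]. Let $R$ divide $W$, and write $N=W/R$, $T=R/S$ and $e(x)=e^{2\pi ix}$. A *modulating sequence* (MS) $\varepsilon\in\{\pm1\}^W$ defines the matrix $\Phi=HDF$, where $F$ is the unitary Fourier matrix, $D=\operatorname{diag}(\varepsilon)$, and $H$ sums over windows of length $N$:
$$(\Phi\alpha)_r=\frac1{\sqrt W}\sum_{t=rN}^{rN+N-1}\varepsilon_t\sum_\omega\alpha_\omega\, e(-t\omega/W),\qquad 0\le r<R.$$

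Fix $0\le d<k\le\infty$ and put $L=d+1$. A word is *admissible* if it occurs in a two-sided $\pm1$ sequence whose runs have lengths between $d+1$ and $k+1$. Let $\mathcal C_n$ be the set of admissible words of length $n$.

The prior knowledge is a *band plan*. Fix a probability measure $\nu$ on $[0,1/2]$ with bounded density and support $\Theta$. Draw $\theta_1,\dots,\theta_m$ independently from $\nu$ and put $q_j=\lceil N\theta_j\rceil$. Let $J$ be the set of $j$ for which $0<q_j<N/2$ and $q_j$ has not occurred earlier. The tones are known to lie in
$$B=\{q_jR+s:\ j\in J,\ 0\le s<b\},\tag{1}$$
a union of channels of width $b$. We let $W\to\infty$ with
$$S\le b=o(R),\qquad \frac T{\log^5W}\to\infty,\qquad \frac mT\to\infty,\qquad \frac{\log(N/m)}{\log T}\to\infty.\tag{2}$$
The third condition says that the sampler cannot scan the channels one at a time. The fourth says that the plan is sparse. Since $\mathbb E(m-|J|)=O(m^2/N)$, we have $|J|/m\to1$ in probability. The number of candidate tones may far exceed $R$.

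Our figure of merit is the *gain*
$$\gamma_S(\varepsilon)=\min\{\|\Phi\alpha\|_2^2:\ \operatorname{supp}\alpha\subset B,\ \|\alpha\|_0\le S,\ \|\alpha\|_2=1\}.$$
This is the lower restricted isometry bound on $B$, which is about one for the RD. It limits every decoder. If $\|\Phi\alpha\|_2=1$, noise of unit norm can make $\alpha$ and $-\alpha$ indistinguishable, so the worst-case error is at least $\gamma_S^{-1/2}$.

For a word $u$ of length $N$, define
$$c_j(u)=\frac1N\sum_{t=0}^{N-1}u_t\,e(-tq_j/N),\qquad\text{so that}\qquad\sum_{j\in J}2|c_j(u)|^2\le1\tag{3}$$
by Parseval's identity. Applying this in each window gives the ceiling $\gamma_S\le N/(2|J|)$. The same ceiling holds for any real waveform of unit average power.

## III. Knowledge-Enhanced CRD

For a finite positive measure $\mu$ on $[0,1/2]$, let $g^\mu$ be the centered stationary Gaussian sequence with covariance $\int\cos(2\pi t\theta)\,d\mu(\theta)$. Define
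$$\Psi_n(x)=\frac1n\max_{u\in\mathcal C_n}\langle u,x\rangle,\qquad G_n(\mu)=\mathbb E\,\Psi_n(g^\mu_0,\dots,g^\mu_{n-1}).$$
The sequence $nG_n$ is subadditive, so $G(\mu)=\lim_nG_n(\mu)=\inf_nG_n(\mu)$ exists. It is the best correlation per symbol between an RLL sequence and Gaussian noise with spectrum $\mu$. Put
$$\kappa_{d,k}(\nu)=\inf_w\ \sup_\mu\ G(w\mu)^2.\tag{4}$$
Here $w$ ranges over continuous nonnegative functions with $\int w\,d\nu=1$, and $\mu$ over probability measures on $\Theta$.

**Theorem 1** (Optimal gain)**.** *Fix $d<k$ and $\nu$ as above, and assume (2). For the random band plan (1),*
$$\frac{2m}{N}\,\max_{\varepsilon\in\mathcal C_W}\gamma_S(\varepsilon)\ \longrightarrow\ \kappa_{d,k}(\nu)>0\qquad\text{in probability.}$$

Appendix B gives the construction and Appendix C the converse. In (4), $w$ is a test weighting of the channels, and $\mu$ describes how a window responds to it.

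The Gaussian appears because of identifiability. A signal with $S$ tones in one channel can be a pulse lasting about $T$ windows. Those few windows must serve all $m\gg T$ channels, so most channels are served by small Fourier coefficients. A sum of many small terms with random frequencies behaves like Gaussian noise.

## IV. The Price of the Run-Length Constraint

Let $L'=2\lceil d/2\rceil+1$ be the smallest odd integer that is at least $L$. Let $I_\nu=\int\sin^2(\pi\theta)\,d\nu(\theta)$.

**Theorem 2** (Values of $\kappa$)**.**

*(a) For every $\nu$, $\kappa_{0,\infty}(\nu)=2/\pi$.*

*(b) If $k=\infty$, or if $d$ is odd and $k\ge d+2$, then*
$$\inf_\nu\kappa_{d,k}(\nu)=\frac2{\pi L'^2}.$$

*(c) For all $d<k$, $\kappa_{d,k}(\nu)\le2\ln(2L)/(I_\nu L^2)$. For fixed $\nu$, as $d\to\infty$ with $k\ge2d$,*
$$\kappa_{d,k}(\nu)\sim\frac{2\ln d}{I_\nu\,d^2}.$$

The proof is in Appendix D. Two examples illustrate the theorems.

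The first is the unconstrained MS with $m=o(R)$. Assign the windows to the channels in turn, and use a square wave at the assigned frequency. Since $|\cos|$ has mean $2/\pi$, some phase gives $|c_j|\ge2/\pi$. Hence $\gamma_1\ge(8/\pi^2-o(1))N/(2m)$. Under (2), however, no sequence attains a constant above $2/\pi$ for $\gamma_S$. The energy captured from single tones therefore overstates the attainable gain by a factor of at least $4/\pi$.

The second is the $(1,20)$ constraint. Here $2/(9\pi)\le\kappa\le2/\pi$ for every $\nu$, and the lower value is approached when the channels cluster near $W/2$. Thus this constraint permits unbounded gain on sparse plans, even in the part of the band that the Markov sequence of [2] attenuates.

## V. Conclusion

For sparse random plans with narrow channels, the benefit of knowledge enhancement is determined by how well the RLL code correlates with Gaussian noise. We have given matching upper and lower bounds on this benefit and evaluated the constant in three cases. Our results are asymptotic and do not cover broad priors such as the two-level distribution simulated in [2]. Finding the optimal gain for those priors remains open.

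## Appendix A: Basic Properties of $G$

There is an $\ell_0=\ell_0(d)$ such that any two admissible words can be joined admissibly by a *connecting word* of length exactly $\ell_0$. Indeed, complete the two exposed runs and fill the rest with runs of lengths $L$ and $L+1$. For large $\ell_0$, the number of these runs can have either parity.

By scaling, $G(c\mu)=\sqrt c\,G(\mu)$. By Jensen's inequality, $G$ is increasing in the measure. The same holds for $G_n$.

**Lemma 1.** *Let $\sigma$ be a probability measure on $[0,1/2]$.*

*(i) $G(\sigma)\le G_n(\sigma)\le G(\sigma)+2\ell_0/n$.*

*(ii) If $\sigma'$ is obtained by moving the mass of $\sigma$ by distances at most $h$, then $|G_n(\sigma)-G_n(\sigma')|\le2\pi nh$.*

*(iii) $c_0\le G(\sigma)\le\sqrt{2/\pi}$, where $c_0=\sqrt{2/\pi}/(2d+3)$.*

*Proof.* (i) Joining optimal blocks of length $n$ gives $G\ge(nG_n-\ell_0)/(n+\ell_0)$, and $G_n\le1$.

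(ii) Use the spectral representation over a coupling of the two measures. It gives $\mathbb E(g_t^\sigma-g_t^{\sigma'})^2\le(2\pi th)^2$. Also $|\Psi_n(x)-\Psi_n(y)|\le\|x-y\|_1/n$.

(iii) The upper bound is $G_1(\sigma)$. For the lower bound, repeat the pattern $+^L\ast-^L$, which is admissible for all values of the free symbols $\ast$. Set each free symbol to the sign of $g^\sigma$ there. The fixed symbols contribute zero in expectation. ∎

Every $w$ in (4) has $\max_\Theta w\ge1$. Taking a point mass at the maximum, and separately taking $w=1$, gives
$$c_0^2\le\inf_\theta G(\delta_\theta)^2\le\kappa\le2/\pi.\tag{5}$$

## Appendix B: The Construction

We use two published results.

**Fact 1** ([12, Theorem 1]). *Let $(X_1,\dots,X_l)$ be a centered Gaussian vector, divided into blocks, with covariance $\Sigma$. If $\Sigma\preceq p\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{ll})$, then for nonnegative measurable $f_i$,*
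$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^p\big)^{1/p}.$$

**Fact 2** ([13], in the form used in [1]). *Let $|||A|||$ be the largest spectral norm of an $S\times S$ principal submatrix of $A$. If $R\le W$ and $z_1,\dots,z_R\in\mathbb C^W$ have entries bounded by $K$, then for independent fair signs,*
$$\mathbb E\,\Big|\Big|\Big|\sum_r\pm z_rz_r^*\Big|\Big|\Big|\le CK\sqrt S\log^2W\ \Big|\Big|\Big|\sum_rz_rz_r^*\Big|\Big|\Big|^{1/2}.$$

Fix $0<\eta<c_0/6$. In this appendix, constants $C$ may depend on $\eta,d,k,\nu$.

**The encoder.** Fix $n\ge\ell_0/\eta$, longer than every minimal forbidden word, and put $\Lambda=n+\ell_0$. Divide the integers into blocks of length $n$ separated by gaps of length $\ell_0$, with an independent uniform offset $U$ modulo $\Lambda$.

Given a real input $x$, fill each block with the word of $\mathcal C_n$ that correlates best with $x$ there. For our inputs this word is almost surely unique. Fill each gap with a connecting word that depends only on the two adjacent blocks and changes sign when both do. The output $u$ is admissible. Given $U$, each $u_t$ is an odd function of $x_{t-\Lambda},\dots,x_{t+\Lambda}$.

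**The input.** Partition $[0,1/2]$ into finitely many intervals of length at most $h$, where $h$ is a small constant chosen below. Let $\Theta_i$ be those with $\nu_i=\nu(\Theta_i)>0$, and let $J_i=\{j\in J:\theta_j\in\Theta_i\}$. With probability tending to one, $|J_i|=(1+o(1))\nu_im$ for all $i$. Fix such a plan.

For a probability measure $\sigma$ on $\bigcup_i\Theta_i$, put $\sigma_i=\sigma(\Theta_i)$ and $\rho_j=\sigma_i/|J_i|$ for $j\in J_i$. Feed the encoder
$$x_t=g_t+\eta z_t,\qquad g_t=\sum_{j\in J}\sqrt{2\rho_j}\,\operatorname{Re}\big(\xi_j\,e(tq_j/N)\big).$$
The $\xi_j$ are standard complex Gaussians and the $z_t$ are standard real Gaussians, all independent. Write $c_j=c_j(u_0,\dots,u_{N-1})$.

**Lemma 2.** *For small enough $h$ and large $W$, the following hold for every $\sigma$.*

*(i) For real $a$, $\ \mathbb E\exp\big(\sum_{t=0}^{N-1}a_tu_t\big)\le\exp\big(C(N/m)\|a\|_2^2\big)$.*

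*(ii) There are numbers $\chi_i\in[0,C]$ such that $\sum_i\sigma_i\chi_i\ge G(\sigma)-6\eta$ and, for all complex $\beta$,*
$$\mathbb E\Big|\sum_{j\in J}\beta_jc_j\Big|^2\ge\frac12\sum_i\sum_{j\in J_i}\rho_j\chi_i^2|\beta_j|^2.$$

*Proof.* (i) The covariance of $2N$ consecutive entries of $x$ lies between $\eta^2I$ and $(N\max_j\rho_j+\eta^2)I$. So Fact 1 applies to disjoint groups of these entries with $p=CN/m$.

Condition on $U$ and restrict $t$ to one residue class modulo $2\Lambda+1$. These $u_t$ are symmetric signs that depend on disjoint groups. Their joint moment generating function is therefore at most
$$\prod_t\cosh(pa_t)^{1/p}\le\exp\Big(\frac p2\sum_ta_t^2\Big).$$
Hölder's inequality over the $2\Lambda+1$ classes gives (i).

(ii) The average of $u_t$ over $U$ is a function of $x_{t-\Lambda},\dots,x_{t+\Lambda}$, and it is the same function for every $t$. Let $\sum_{|s|\le\Lambda}\lambda_sx_{t+s}$ be its orthogonal projection onto the linear span of these variables. The projection has variance at most one, so $\|\lambda\|_2\le1/\eta$. Hence
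$$\chi(\theta)=\sum_s\lambda_s\,e(s\theta)$$
is bounded and Lipschitz, with constants depending only on $\Lambda$ and $\eta$.

Each $\xi_j$ is a linear combination of these variables plus an independent centered remainder. We may thus replace $u_t$ by the projection when correlating with $\xi_j$:
$$\mathbb E[u_t\bar\xi_j]=\sqrt{\rho_j/2}\ \chi(q_j/N)\,e(tq_j/N).\tag{6}$$
It follows that $\mathbb E[c_l\bar\xi_j]=\mathbf 1_{l=j}\sqrt{\rho_j/2}\,\chi(q_j/N)$. Bessel's inequality for the orthonormal family $(\xi_j)$ gives the inequality in (ii), with $\chi_i=\min_{j\in J_i}|\chi(q_j/N)|$.

Choose $h$ so that $4\pi nh\le\eta$ and $\chi$ varies by at most $\eta$ over distances $2h$. Take $N\ge1/h$. By (6),
$$\mathbb E[u_0g_0]=\sum_j\rho_j\operatorname{Re}\chi(q_j/N)\le\sum_i\sigma_i\chi_i+\eta.$$
The spectrum of $g$ is $\hat\sigma=\sum_j\rho_j\delta_{q_j/N}$, and Lemma 1 gives $G_n(\hat\sigma)\ge G(\sigma)-\eta$. Averaging over $U$ and using Jensen's inequality,
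$$\mathbb E[u_0g_0]\ge\mathbb E[u_0x_0]-\eta\ge\frac{nG_n(\hat\sigma)-2\ell_0}{n+\ell_0}-\eta\ge G(\sigma)-5\eta.$$
The two bounds on $\mathbb E[u_0g_0]$ finish the proof. ∎

**Equalizing the channels.** Associate with $\sigma$ the profile $P_i=\sigma_i\chi_i^2/\nu_i$. Let $y$ be any probability vector on the cells, and put $w_i=y_i/\nu_i$. Choose a continuous $w$ with $0\le w\le w_i$ on $\Theta_i$, with $w=0$ elsewhere, and with $\int w\,d\nu\ge1-\eta$.

By (4), some $\mu$ has $G(w\mu)^2\ge(1-2\eta)\kappa$. Write $w\mu=A\sigma$ with $\sigma$ a probability measure. Then $\sum_{i:w_i>0}\sigma_i/w_i\le1/A$. The Cauchy–Schwarz inequality and Lemmas 1 and 2 give
$$\sum_iy_iP_i=\sum_iw_i\sigma_i\chi_i^2\ge A\Big(\sum_i\sigma_i\chi_i\Big)^2\ge(1-2\eta)(1-6\eta/c_0)^2\kappa=:\kappa_\eta.$$

The profiles form a bounded set in finite dimensions, and $y$ was arbitrary. By the minimax theorem, some finite mixture of measures $\sigma$ has mean profile at least $\kappa_\eta-\eta$ in every cell. A word drawn from this mixture satisfies Lemma 2(i) and
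$$\mathbb E\Big|\sum_j\beta_jc_j\Big|^2\ge\frac{\kappa_\eta-\eta-o(1)}{2m}\|\beta\|_2^2.\tag{7}$$
Draw such a word independently for each window, and let $\Phi'=HD'F$ be the resulting matrix.

**The mean.** Let $\alpha$ be a unit vector on $B$, with entries $\alpha_{j,s}$. Then
$$(F\alpha)_{rN+t}=W^{-1/2}\sum_{j,s}\alpha_{j,s}\,e(-tq_j/N)\,e(-rs/R)\,e(-ts/W).$$
Let $\tilde x$ be the same expression without the last factor. Parseval's identity, first in $r$ and then in $t$, gives $\|F\alpha-\tilde x\|_2\le2\pi b/R=o(1)$.

Apply (7) in window $r$ with $\beta_j=\sum_s\alpha_{j,s}e(-rs/R)$, and sum over $r$. This gives
$$\mathbb E\|HD'\tilde x\|_2^2\ge(\kappa_\eta-\eta-o(1))\frac N{2m}.$$
By Lemma 2(i), the seminorm $x\mapsto(\mathbb E\|HD'x\|_2^2)^{1/2}$ is at most $C\sqrt{N/m}\,\|x\|_2$. The same lower bound therefore holds for $\mathbb E\|\Phi'\alpha\|_2^2$. Also $\|\mathbb E\Phi'^*\Phi'\|\le CN/m$.

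**Concentration.** Let $K$ be the largest modulus of an entry of $\Phi'$. Lemma 2(i) gives $\mathbb EK^2\le C(N/m)(\log W)/R$. Put $Z=|||\Phi'^*\Phi'-\mathbb E\Phi'^*\Phi'|||$. The rows are independent, so symmetrization, Fact 2 and Cauchy–Schwarz yield
$$\mathbb EZ\le C\Big(\frac Nm\cdot\frac{\log^5W}T\Big)^{1/2}\Big(\mathbb EZ+\frac{CN}m\Big)^{1/2}.$$
By (2), $\mathbb EZ=o(N/m)$. Hence $Z=o(N/m)$ with probability tending to one.

**Joining the windows.** Overwrite the last $\ell_0$ symbols of each window except the final one with a connecting word. The resulting MS is admissible, and its matrix satisfies $\|\Phi-\Phi'\|\le2\sqrt{\ell_0}=o(\sqrt{N/m})$. Therefore
$$\gamma_S(\varepsilon)\ge(\kappa_\eta-\eta-o(1))\frac N{2m}.$$
Letting $\eta\to0$ proves the lower bound in Theorem 1. ∎

## Appendix C: The Converse

Put $\lambda=\min\{T,(m/T)^{1/3}\}$ and $\tau=\lambda^2T$. By (2),
$$\lambda\to\infty,\qquad\tau/m\to0,\qquad\log(N/m)/\log\tau\to\infty.\tag{8}$$
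Let $\mathcal A$ be the set of $a\in\mathbb C^m$ supported on $J$ with $\|a\|_2\le1$ and $\|a\|_\infty^2\le\tau/m$. Write
$$f_a(t)=\sqrt2\operatorname{Re}\sum_ja_j\,e(tq_j/N),\qquad\mu_a=\sum_j|a_j|^2\delta_{\theta_j}.$$
Let $\mathbb E_t$ denote the average over $t\in\mathbb Z_N$. For $a$ supported on $J$, we have $\mathbb E_tf_a^2=\|a\|_2^2$.

**Lemma 3** (Uniform central limit theorem)**.** *For each fixed $n$,*
$$\sup_{a\in\mathcal A}\big|\mathbb E_t\Psi_n(f_a(t),\dots,f_a(t+n-1))-G_n(\mu_a)\big|\to0\quad\text{in probability.}$$

*Proof.* Fix $\zeta\in\mathbb R^n$. Put $\beta_j=a_j\sum_{s<n}\zeta_se(sq_j/N)$ and $Y_j(t)=\sqrt2\operatorname{Re}(\beta_je(tq_j/N))$. Then $\sum_s\zeta_sf_a(t+s)=\sum_jY_j(t)$. We first show that
$$\sup_{a\in\mathcal A}\Big|\mathbb E_te^{i\sum_jY_j(t)}-e^{-\|\beta\|_2^2/2}\Big|\to0\quad\text{in probability.}\tag{9}$$
Implied constants may depend on $\zeta$.

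*Step 1: a selection procedure.* Fix $0<\eta<1$. Let $\mathcal N$ consist of all $a\in\mathbb C^m$, with any support, that obey the two norm bounds and have real and imaginary parts in $(\eta/\sqrt m)\mathbb Z$. This set is not random. Each coordinate takes at most $9\tau/\eta^2$ values.

For $a\in\mathcal N$, visit the indices in order of decreasing $|a_j|$, breaking ties by index. Maintain a unimodular function $\varphi$ on $\mathbb Z_N$, initially equal to one, and write $\hat\varphi(l)=\mathbb E_t\varphi(t)e(-lt/N)$. *Reject* $j$ if
$$|\hat\varphi(l)|>\eta/\sqrt m\quad\text{for some }l\in\{\pm q_j,\pm2q_j\}.$$
Otherwise *accept* $j$ and multiply $\varphi$ by $e^{iY_j}$.

*Step 2: few indices are rejected.* By Parseval's identity, at most $m/\eta^2$ Fourier coefficients exceed the threshold. So at most $6m/\eta^2$ values of $q_j$ cause rejection. For fixed $a$, the current $\varphi$ depends only on frequencies already visited. Thus each step is a rejection with conditional probability at most
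$$p=\frac{6Mm}{\eta^2N},$$
where $M$ bounds the density of $\nu$. The probability of more than $\eta^2s$ rejections in the first $s$ steps is at most $2^sp^{\eta^2s}$.

These steps depend on $a$ only through the first $s$ indices and their values. For $s\ge s_0=\lceil\eta^2m/\tau\rceil$, the number of possibilities is at most
$$\binom ms(9\tau/\eta^2)^s\le(9e\tau^2/\eta^4)^s.$$
By (8), $\sum_{s\ge s_0}(18e\tau^2\eta^{-4}p^{\eta^2})^s\to0$. So, with probability tending to one, every $a\in\mathcal N$ has at most $\eta^2s+s_0$ rejections in its first $s$ steps, for every $s$. Since the moduli decrease, summation by parts gives
$$\sum_{j\text{ rejected}}|a_j|^2\le\eta^2\|a\|_2^2+s_0\|a\|_\infty^2\le2\eta^2+\tau/m.\tag{10}$$

*Step 3: accepted terms are Gaussian.* We have
$$e^{iY_j}=1+iY_j-\tfrac12Y_j^2+O(|a_j|^3),\qquad Y_j^2=|\beta_j|^2+\operatorname{Re}\big(\beta_j^2e(2tq_j/N)\big).$$
At an accepted step, therefore,
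$$\mathbb E_t[\varphi e^{iY_j}]=e^{-|\beta_j|^2/2}\,\mathbb E_t\varphi+O\big(\eta|a_j|/\sqrt m+|a_j|^3\big).$$
The errors sum to $O(\eta+\sqrt{\tau/m})$.

Now take any $a\in\mathcal A$. Round its real and imaginary parts toward zero to obtain a point of $\mathcal N$, and delete the rejected coordinates. By (10), this changes $a$ by $O(\eta+\sqrt{\tau/m})$ in $\ell_2$, and the support stays inside $J$. By orthogonality, both terms in (9) change by at most that order. Since $\eta$ is arbitrary, (9) follows.

*Step 4: passing to $\Psi_n$.* The variance of $\sum_s\zeta_sg_s^{\mu_a}$ is $\|\beta\|_2^2+O(1/N)$. So (9) compares the characteristic functions of $(f_a(t+s))_{s<n}$ and $(g_s^{\mu_a})_{s<n}$.

Every subsequence has a further subsequence on which (9) holds almost surely for all rational $\zeta$. Fix such an outcome and any choice of $a=a(W)\in\mathcal A$. Both sequences of laws have bounded second moments, so they are tight. Along any subsequence where both converge, their limits coincide. The function $\Psi_n$ is continuous with linear growth, so the difference of its expectations tends to zero. This proves the lemma. ∎

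**Lemma 4.** *Fix $w$ as in (4), and put $K=\sup_\mu G(w\mu)^2$. With probability tending to one, every $u\in\mathcal C_N$ satisfies*
$$\sum_{j\in J:\ 2|c_j(u)|^2\le\tau/m}2w(\theta_j)|c_j(u)|^2\le K+o(1).$$

*Proof.* Call the left side $V^2$ and assume $V>0$. Put $a_j=\sqrt2\,w(\theta_j)c_j(u)$ for the indices in the sum, and $a_j=0$ otherwise. By (3), $a/\|w\|_\infty\in\mathcal A$. Moreover $\mathbb E_t[u_tf_a(t)]=V^2$, and $\mu_a=V^2w\mu$ for a probability measure $\mu$ on $\Theta$.

Write $\mathbb E_t[u_tf_a(t)]$ as an average over cyclic intervals of length $n$. On intervals that do not wrap around, $u$ is admissible. The others contribute at most $\sqrt{2n/N}\,\|w\|_\infty$ in total, by Cauchy–Schwarz. Since $\Psi_n\ge0$, Lemmas 3 and 1(i) give, uniformly in $u$,
$$V^2\le G_n(\mu_a)+o(1)\le V\sqrt K+2\ell_0\|w\|_\infty/n+o(1).$$
The claim follows because $n$ is arbitrary. ∎

*Proof of the upper bound in Theorem 1.* Fix $w$ and work on the event of Lemma 4. Let $\varepsilon\in\mathcal C_W$ be arbitrary, and let $c_j(r)$ be the coefficients (3) of its $r$th window.

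For $j\in J$, let $\alpha^j$ equal $S^{-1/2}$ on the first $S$ tones of channel $j$. Its envelope is $\psi_t=S^{-1/2}\sum_{s<S}e(-ts/W)$. Freezing the envelope at the start of each window gives
$$(\Phi\alpha^j)_r=\frac N{\sqrt W}\,\psi_{rN}\,c_j(r)+E_{j,r}.$$
Bessel's inequality in $t$, followed by Parseval's identity in $r$, bounds the errors:
$$\sum_{j,r}|E_{j,r}|^2\le\frac NW\sum_{t<N}\sum_{r<R}|\psi_{rN+t}-\psi_{rN}|^2\le N(2\pi/T)^2=o(N).\tag{11}$$

The main term has squared norm $N\sum_r\pi_r|c_j(r)|^2$, where $\pi_r=|\psi_{rN}|^2/R$ is a probability vector. With $|r|=\min(r,R-r)$, we have $\pi_r\le T/(4|r|^2)$. So the windows with $|r|>\lambda T$ have total weight $O(1/\lambda)$.

There are at most $3\lambda T$ other windows. By (3), each has at most $m/\tau$ indices with $2|c_j(r)|^2>\tau/m$. Remove all these indices from $J$, at most $3m/\lambda$ in total, and call the remainder $J'$.

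Use Lemma 4 on the windows with $|r|\le\lambda T$ and (3) on the rest. With (11) and the triangle inequality, this gives
$$\gamma_S(\varepsilon)\sum_{j\in J'}w(\theta_j)\le\sum_{j\in J'}w(\theta_j)\|\Phi\alpha^j\|_2^2\le\frac N2\,(K+o(1)).$$
Since $w$ is bounded, the law of large numbers gives $\sum_{j\in J'}w(\theta_j)=(1+o(1))m$ with probability tending to one. All errors are uniform in $\varepsilon$. Taking the infimum over $w$ completes the proof. ∎

## Appendix D: Proof of Theorem 2

**(a)** Here $G(\sigma)=\sqrt{2/\pi}$ for every probability measure $\sigma$, so (5) gives the result.

**(b)** By (5), the lower bound follows once $G(\sigma)\ge\sqrt{2/\pi}/L'$ for every probability measure $\sigma$. Put $v_t=\operatorname{sgn}g_t^\sigma$.

If $d$ is odd, repeat the pattern $+^L\ast-^L\ast$ and copy $v$ into the free positions. The runs have lengths between $L$ and $L+2$, and a fraction $1/(L+1)=1/L'$ of the positions is free.

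If $d$ is even and $k=\infty$, then $L=L'$. Let $n_t$ count the sign changes of $v_0,\dots,v_t$, and put
$$u_t=v_0(-1)^{\lfloor(n_t+2U)/L\rfloor},\qquad U\text{ uniform on }\{0,\dots,L-1\}.$$
This sequence switches at every $L$th sign change of $v$, so it is admissible. The number $n_t+2U$ is uniform on the residues modulo $2L$ that have the parity of $n_t$. Since $L$ is odd, $\mathbb E_Uu_t=v_t/L$. The expected correlation per symbol is thus $\sqrt{2/\pi}/L$.

For the upper bound, let $\nu$ be uniform on $[1/2-h,1/2]$ and take $w=1$. Lemma 1 gives $\sqrt\kappa\le G_n(\delta_{1/2})+2\pi nh$. The Gaussian sequence for $\delta_{1/2}$ is $(-1)^tg_0$. In $\sum_t(-1)^tu_t$, an even run contributes $0$ and an odd run contributes $\pm1$. Complete odd runs have length at least $L'$, so
$$G_n(\delta_{1/2})\le\sqrt{2/\pi}\,(1/L'+2/n).$$
Let $h\to0$ and then $n\to\infty$.

**(c)** Let $\mu$ be a probability measure and $X=g^\mu$. The increments of $X$ have spectrum $\mu'=4\sin^2(\pi\theta)\mu$. Summation by parts gives
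$$\sum_{t=0}^{n-1}u_t(X_{t+1}-X_t)=\sum_{t=1}^{n-1}(u_{t-1}-u_t)X_t+u_{n-1}X_n-u_0X_0.\tag{12}$$
Any $L$ consecutive positions contain at most one transition. Hence
$$G(\mu')\le\frac2L\,\mathbb E\max_{0\le t<L}|X_t|\le\frac2L\sqrt{2\ln(2L)}.$$
Taking $w=\sin^2(\pi\theta)/I_\nu$ proves the upper bound.

For the lower bound, fix $0<\eta<1/4$ and let $w$ be any function allowed in (4). If $\max_\Theta w\ge\ln^2L$, a point mass gives $G(w\mu)^2\ge c_0^2\ln^2L$. This exceeds the claimed value for large $d$.

Otherwise, let
$$Q=\{\theta\in\Theta:\ w(\theta)\ge(1-\eta)\sin^2(\pi\theta)/I_\nu\}.$$
Then $\int_Qw\,d\nu\ge\eta$, so $\nu(Q)\ge\eta/\ln^2L$. Let $\mu$ be $\nu$ conditioned on $Q$. Its density is $O(\ln^2L)$, with a constant depending only on $\eta$ and $\nu$. By Parseval's identity, the correlation of $X$ exceeds $\eta$ at only $O(\ln^2L)$ lags.

Put $s=\lceil\eta L\rceil$. Among $s$ consecutive positions, a greedy choice finds $L^{1-o(1)}$ with pairwise correlations at most $\eta$. Comparison with independent Gaussians by the Sudakov–Fernique inequality gives
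$$\mathbb E\max_{0\le t<s}X_t\ge(1-o(1))\sqrt{2(1-\eta)\ln L}.$$

Divide time into cells of length $L+s$. Place one transition among the first $s$ positions of each cell, alternately at the maximum and the minimum of $X$. The run lengths lie between $L+1$ and $L+2s-1$, which is admissible for large $d$ when $k\ge2d$. By (12) and monotonicity,
$$G(w\mu)^2\ge\frac{1-\eta}{4I_\nu}\,G(\mu')^2\ge(1-o(1))\,\frac{(1-\eta)^2}{(1+\eta)^2}\cdot\frac{2\ln L}{I_\nu L^2}.$$
This holds uniformly in $w$. Letting $\eta\to0$ completes the proof. ∎

## References

[1] J. Tropp, J. Laska, M. Duarte, J. Romberg, and R. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, pp. 520–544, Jan. 2010.

[2] A. Harms, W. U. Bajwa, and R. Calderbank, "Faster than Nyquist, slower than Tropp," in *Proc. IEEE CAMSAP*, 2011.

[3] A. Harms, W. U. Bajwa, and R. Calderbank, "A constrained random demodulator for sub-Nyquist sampling," *IEEE Trans. Signal Process.*, Feb. 2013.

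[4] M. Mangia, R. Rovatti, and G. Setti, "Analog-to-information conversion of sparse and non-white signals: Statistical design of sensing waveforms," in *Proc. IEEE ISCAS*, 2011.

[5] A. Harms, W. U. Bajwa, and R. Calderbank, "Shaping the power spectra of bipolar sequences with application to sub-Nyquist sampling," in *Proc. IEEE CAMSAP*, 2013.

[6] D. Mo and M. F. Duarte, "Design of spectrally shaped binary sequences via randomized convex relaxation," arXiv:1811.05873.

[7] J. H. Van Vleck and D. Middleton, "The spectrum of clipped noise," *Proc. IEEE*, 1966.

[8] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

[9] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT Res. Lab. Electron., Tech. Rep. 216, 1952.

[10] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

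[11] I. Berkes, "A central limit theorem for trigonometric series with small gaps," *Z. Wahrsch. Verw. Gebiete*, 1979.

[12] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, 2015; arXiv:1306.2410.

[13] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.
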